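\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\fin}{\ensuremath{\quad\scriptstyle\blacklozenge}}
\newcommand{\prf}{\medskip\noindent\textbf{\textit{Proof}:} }
\newcommand{\done}{\ensuremath{\quad\checkmark}\medskip}
\newcommand{\step}[1]{\medskip\noindent\textbf{\textit{#1}} }

\title{Markov Chain Order Estimation\\ and the Smallest Viable Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how long a single sample must be to identify the order of a stationary Markov chain on a
fixed alphabet of $m$ letters, when the order is at most $B$ and $B$ is large. Transition
probabilities are positive, and the dependency level at the last relevant lag is at least a small
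fixed constant. If all words of length $B+1$ have probabilities within a fixed factor $A\geq2$ of
the uniform ones, the smallest sufficient sample size is $m^{3B/4}$, up to constant factors. If we
only assume a mixing time at most $B^4$, it is $m^{6B/7}$, up to powers of $B$, and it is attained by
a strongly consistent estimator which needs no bound on the order. Both lower bounds hold for every
estimator. The AIC, BIC, EDC and Global Dependency Level estimators need at least a constant times
$m^B$ observations in either class.
\end{abstract}

\section{Introduction}
Let $\mathbb{X}=\{X_t\}$ be a stationary process with values in a set $E$ of $m\geq2$ letters. It is a
Markov chain if, for some $k$, the law of the next letter given the past depends only on the last
$k$ letters. The least such $k$ is its order $\kappa$, which we wish to recover from one sample
$X_1^n=(X_1,\dots,X_n)$.

The usual estimators of $\kappa$ penalize the likelihood. They include the AIC of H.~Tong
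\cite{Tong}, shown to be inconsistent by R.W.~Katz \cite{Katz}, the BIC, whose consistency without
a bound on the order is due to I.~Csisz\'ar \& P.~Shields \cite{CS}, and the EDC of L.C.~Zhao,
C.C.Y.~Dorea \& C.R.~Gon\c{c}alves \cite{Zhao}. R.~van Handel \cite{vH} studied how small the penalty
may be. Estimators of other kinds were given by G.~Morvai \& B.~Weiss \cite{MW} and by Y.~Peres \&
P.~Shields \cite{PS}. In these consistency theorems the chain is fixed and $n$ tends to infinity.

With small samples in mind, A.R.~Baigorri, C.R.~Gon\c{c}alves \& P.A.A.~Resende \cite{BGR} introduced
the Global Dependency Level (GDL) estimator. For each word $\alpha$ it measures, by the
$\chi^2$-divergence, the dependence between the letter before $\alpha$ and the letter after it. By
counting the distributions involved, they suggested that a \textit{viable} sample, one from which an
order up to $B$ can be recovered, should have size about $m^{B+1}$. Later results point to a similar
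scale. W.~Szpankowski \& U.~Vaccaro \cite[Section 3.2]{SV} ask how large an order can be identified
from $n$ observations, and show that the BIC never exceeds $\log_m(n/\log n)+O(1)$. M.~Sk\'orski
\cite{Sk} shows that learning all transitions of a binary source of order $B$ and bounded bias takes
at least of the order of $2^B$ observations.

In this note we determine the exponent of the smallest viable sample. We fix $m$, let $B$ grow, and
consider chains with positive transitions whose dependency at the last relevant lag is at least a
small constant. For \textit{flat} chains, whose words of length $B+1$ have comparable probabilities,
the answer is $m^{3B/4}$ up to constants. For chains with mixing time at most $B^4$ it is $m^{6B/7}$
up to powers of $B$. In these two classes, the largest order that can be identified from $n$
observations is therefore
$$
\tfrac43\log_m n+O(1)\qquad\text{and}\qquad \tfrac76\log_m n+O(\log\log n),
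$$
respectively. At these sample sizes almost all words of length $B$ are absent from the sample.

The closest earlier work is that of C.~Canonne, I.~Diakonikolas, D.~Kane \& A.~Stewart \cite{CDKS}.
They test the conditional independence of two binary variables, given a third with $M$ values, from
\textit{independent} triples, and find that of the order of $M^{6/7}$ triples are necessary and
sufficient at a fixed distance. We take three ideas from them: a statistic of degree four, two
mixtures of tables with three matching moments, and the use of heavy cells to conceal light ones. Our
upper bound $m^{6B/7}$ is essentially their argument applied to well separated blocks. In the
independent setting, I.~Kim, M.~Neykov, S.~Balakrishnan \& L.~Wasserman \cite{KNBW} showed that the
$\chi^2$ and likelihood ratio tests are suboptimal. See also \cite{Birth} for the detection of
non-Markovianity through the birthday paradox.

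The lower bound of \cite{CDKS} does not carry over directly to a chain on a fixed alphabet.
Consecutive triples share almost all their letters. The probabilities of the conditioning words are
dictated by the transitions under test, and the observer sees the letters around each occurrence,
which may reveal whether a word is heavy. Our main contribution is two constructions which overcome
these obstacles while keeping the dependency level constant. We also give a variance bound for
overlapping words which makes the flat case sharp up to constants.

Section~2 defines the two classes and states the main theorem. Section~3 constructs the estimators,
and Section~4 proves the lower bounds. Section~5 makes the comparison with AIC, BIC, EDC and GDL.

\section{Dependency Levels and Viable Samples}

\subsection{Definitions and Notations}
We take $E=\{0,\dots,m-1\}$ with addition modulo $m$, and write $w_a^b=w_a\dots w_b$. The stationary
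probability of a word $w$ is $\varPi(w)$. Unless we say otherwise, a \textit{chain} is stationary and
has positive transition probabilities, as in \cite{BGR}. A dot in place of a letter denotes summation
over that letter, and norms of tables are entrywise. The positive constants $c,C$ may depend on $m$
and on the parameters $A,\varepsilon$ below, but not on $B$, $n$ or the chain. Throughout, $B$ is large.

\begin{definition}
For $\eta\geq0$ and a context $\alpha\in E^\eta$, let
$$
\varDelta_\alpha(i,j)=\frac{\varPi(i\,\alpha\,j)}{\varPi(\alpha)}
-\frac{\varPi(i\,\alpha)}{\varPi(\alpha)}\,\frac{\varPi(\alpha\,j)}{\varPi(\alpha)},\qquad i,j\in E .
$$
The dependency level of the chain at $\eta$ is
$\delta(\eta)=\sum_{\alpha\in E^\eta}\varPi(\alpha)\Vert\varDelta_\alpha\Vert_1$.\fin
\end{definition}

Observe that $\delta(\eta)=0$ for $\eta\geq\kappa$, while $\delta(\kappa-1)>0$ if $\kappa\geq1$.

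If $\kappa\leq B$, the derived process $Y_t=X_{t-B+1}^t$ is a first order chain on $E^B$. Its mixing
time $t_{\rm mix}$ is the least $t$ at which, from every initial state, its total variation distance
from $\varPi$ is at most $1/4$. Recall that the distance at any time $t$ is at most
$2^{-\lfloor t/t_{\rm mix}\rfloor}$.

\begin{definition}
Consider the chains of order $\kappa\leq B$ for which $\kappa=0$ or $\delta(\kappa-1)\geq\varepsilon$.
Among them, ${\cal G}(B,\varepsilon)$ consists of those with $t_{\rm mix}\leq B^4$, and
${\cal F}(B,\varepsilon,A)$ consists of the flat ones, that is, those with
\begin{equation}\label{flat}
A^{-1}\leq m^{B+1}\varPi(w)\leq A\qquad\text{for all } w\in E^{B+1}.
\end{equation}
The viable sample size $n^*({\cal C})$ of a class ${\cal C}$ is the least $n$ for which some estimator
based on $X_1^n$ returns $\kappa$ with probability at least $3/4$ for every chain in ${\cal C}$.\fin
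\end{definition}

\begin{theorem}\label{main}
Fix $m\geq2$, $A\geq2$ and $0<\varepsilon\leq10^{-4}m^{-4}$. For all sufficiently large $B$,
\begin{equation}\label{mainF}
\boxed{\quad c\,m^{3B/4}\;\leq\; n^*\big({\cal F}(B,\varepsilon,A)\big)\;\leq\; C\,m^{3B/4}\quad}
\end{equation}
and
\begin{equation}\label{mainG}
\boxed{\quad B^{-C}m^{6B/7}\;\leq\; n^*\big({\cal G}(B,\varepsilon)\big)\;\leq\; B^{7}m^{6B/7}.\quad}
\end{equation}
Both lower bounds hold even if the order is known to be $B-1$ or $B$. The second holds even if the
mixing time is known to be at most $C_0B$, where $C_0$ is an absolute constant.\fin
\end{theorem}

We have measured dependency by the $f$-divergence with $f(t)=\vert t-1\vert$. Suppose instead that
$\Vert\varDelta_\alpha\Vert_1$ is replaced by the $\chi^2$-divergence, as in \cite{BGR}, or by the relative
entropy. The resulting levels are at least $\delta(\eta)^2$ and $\delta(\eta)^2/2$, so both lower bounds
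remain valid for small enough $\varepsilon$. Conversely, by compactness, a positive lower bound on
the relative entropy level gives one on $\delta(\eta)$. For flat chains the same is true of the $\chi^2$
level. Hence (\ref{mainF}) holds for all three divergences, and (\ref{mainG}) also holds for
relative entropy.

\section{Derived Markov Chains and Order Estimators}

The flat class needs no mixing assumption, because flatness implies one.

\begin{lemma}\label{mix}
Let a chain of order at most $B$ satisfy (\ref{flat}). Its transition probabilities are at most
$\bar p=1-1/(A^2m)$. There is an integer $\tau$ with $2B\leq\tau\leq CB^3$ such that
$t_{\rm mix}\leq\tau$ and, for $t\geq\tau$,
\begin{equation}\label{psi}
\vert P(H\cap H')-P(H)P(H')\vert\leq e^{-Bt/\tau}P(H)P(H')
\end{equation}
whenever $H$ depends on the letters up to time $0$ and $H'$ on those after time $t$.\fin
\end{lemma}

\prf Summing (\ref{flat}) gives $A^{-1}\leq m^l\varPi(w)\leq A$ for words of any length $l\leq B+1$. So
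each transition probability is at least $1/(A^2m)$, and hence at most $\bar p$.

Let $Q$ be the transition operator of the derived chain. Take $f$ of mean zero in $L^2(\varPi)$, put
$f_t=Q^tf$, and let $U_1,U_2,\dots$ be independent uniform letters. By (\ref{flat}),
\begin{align*}
\Vert f_t\Vert^2-\Vert f_{t+1}\Vert^2&=\Ex\big(f_{t+1}(X_1^B)-f_t(X_2^{B+1})\big)^2\\
&\geq A^{-1}\,\Ex\big(f_{t+1}(U_1^B)-f_t(U_2^{B+1})\big)^2 .
\end{align*}
Telescoping over $B$ shifts and using the Cauchy--Schwarz inequality,
$$
\Ex\big(f_B(U_1^B)-f(U_{B+1}^{2B})\big)^2\leq AB\big(\Vert f\Vert^2-\Vert f_B\Vert^2\big).
$$
The two terms on the left are independent. So the left side is at least the variance of $f$ under the
uniform law, which is at least $\Vert f\Vert^2/A$. Therefore
$\Vert Q^Bf\Vert^2\leq(1-1/(A^2B))\Vert f\Vert^2$. Taking $f=1_y/\varPi(y)-1$ we obtain
$$
\Big\vert\frac{Q^t(x,y)}{\varPi(y)}-1\Big\vert\leq A\,m^B\exp\Big(-\frac{\lfloor t/B\rfloor}{2A^2B}\Big).
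$$
If $\tau$ is a large enough multiple of $B^3$, this is at most $e^{-Bt/\tau}$ for $t\geq\tau$. The Markov
property gives (\ref{psi}).\done

\subsection{An Estimator for Flat Chains}
Let $n\geq m^{3B/4}$ and $\ell=\lfloor n/5\rfloor$. Cut from the sample four segments of length $\ell+B$,
separated by gaps of length $\tau$. For $\eta<B$ and $w\in E^{\eta+2}$, let $V_a(w)$ be the number of
occurrences of $w$ which start in the first $\ell$ positions of segment $a$. We form the difference
between observed and expected frequencies, taking the two factors of each product from different
segments:
$$
D^{ab}_\alpha(i,j)=V_a(i\,\alpha\,j)\,V_b(\cdot\,\alpha\,\cdot)-V_a(i\,\alpha\,\cdot)\,V_b(\cdot\,\alpha\,j).
$$

\begin{definition}
Let $S_\eta=\sum_{\alpha\in E^\eta}\sum_{i,j}D_\alpha^{12}(i,j)\,D_\alpha^{34}(i,j)$ and, with
$\max\emptyset=-1$,
$$
\widehat\kappa=1+\max\Big\{0\leq\eta<B\,:\;S_\eta>\frac{\varepsilon^2}{2m^2A^3}\,\frac{\ell^4}{m^{3\eta}}\Big\}.\fin
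$$
\end{definition}

\begin{theorem}\label{upF}
Uniformly over ${\cal F}(B,\varepsilon,A)$ and $n\geq m^{3B/4}$, as $B\to\infty$,
$$
P(\widehat\kappa\neq\kappa)\leq C\,m^{3B}n^{-4}+o(1).\fin
$$
\end{theorem}

\prf By (\ref{psi}) we may treat the four segments as independent, at a cost of $3e^{-B}$ in
probability. Fix $\eta$ and put $M=m^\eta$. Then
$$
\Ex S_\eta=\ell^4\sum_\alpha\varPi(\alpha)^4\Vert\varDelta_\alpha\Vert_2^2 .
$$
This vanishes for $\eta\geq\kappa$. For $\eta=\kappa-1$ it is at least $\ell^4(AM)^{-3}\varepsilon^2/m^2$,
which is twice the threshold. It remains to bound the variance.

Let $\xi_d=X_d^{d+\eta+1}$. For $d\in\mathbb{Z}$ define
$$
v_d(\alpha,\alpha')=\sum_{w,w'}\big\vert P(\xi_0=w,\ \xi_d=w')-\varPi(w)\varPi(w')\big\vert,
\qquad v=\sum_{d\in\mathbb{Z}}v_d,
$$
where $w$ and $w'$ range over the words with middle parts $\alpha$ and $\alpha'$. We have
\begin{equation}\label{vd}
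\sum_{\alpha'}v_d(\alpha,\alpha')\leq\frac CM\,e^{-\vert d\vert/\tau},\qquad
v_d(\alpha,\alpha')\leq\frac CM\,\bar p^{\,\min(\vert d\vert,\eta)} .
\end{equation}
For $\vert d\vert<2\tau$ the first bound holds because the sum is at most $2\varPi(\alpha)$. For other $d$
it follows from (\ref{psi}). For the second bound, the earlier context has probability at most $A/M$,
and the later one prescribes at least $\min(\vert d\vert,\eta)$ subsequent letters. Also
$\varPi(\alpha)\varPi(\alpha')\leq A\bar p^{\,\eta}/M$.

Now $S_\eta$ is a linear combination of the products $V_1(w_1)\cdots V_4(w_4)$ in which the four words
have the same middle part, with coefficients bounded by $2$. Write
$V_a=\ell\varPi+(V_a-\ell\varPi)$ and expand. By independence, the term in which a given set of $r$
factors is centered has second moment at most
$$
4\,(A\ell/M)^{8-2r}\,\ell^r\sum_{\alpha,\alpha'}v(\alpha,\alpha')^r .
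$$
For $r\leq3$, the first bound in (\ref{vd}) gives $\sum v^r\leq CM(\tau/M)^r$. For $r=4$ we use both
bounds and Minkowski's inequality:
$$
\Vert v\Vert_4\leq\sum_d\Vert v_d\Vert_\infty^{3/4}\Vert v_d\Vert_1^{1/4}
\leq CM^{-3/4}\big(1+\tau\,\bar p^{\,3\eta/4}\big).
$$
Consequently
$$
\frac{{\rm Var}\,S_\eta}{(\ell^4/M^3)^2}\leq C\sum_{r=1}^3\frac{\tau^rM^{r-1}}{\ell^r}
+C\big(1+\tau\,\bar p^{\,3\eta/4}\big)^4\,\frac{M^3}{\ell^4}.
$$
We sum this over $\eta<B$. The terms with $r\leq3$ contribute $o(1)$, and so does the last term for
$\eta<B/2$. For $\eta\geq B/2$ we have $\tau\bar p^{\,3\eta/4}\leq1$, so the last term contributes at most
$Cm^{3B}/\ell^4$. Chebyshev's inequality completes the proof.\done

\subsection{An Estimator with No Bound on the Order}
Outside the flat class, a few frequent contexts may dominate the variance of $S_\eta$. We therefore
use each observation at most once for each $\eta$.

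Put $d_n=\lceil(\log n)^6\rceil$, $s=\lfloor n/d_n\rfloor$ and $B_n=\lfloor2\log_mn\rfloor$. For
$0\leq\eta\leq B_n$, write each of the $s$ blocks $X_{td_n-\eta-1}^{td_n}$, $1\leq t\leq s$, in the form
$i\,\alpha\,j$. Split the $r_\alpha$ blocks with context $\alpha$, in order of appearance, into
$\lfloor r_\alpha/4\rfloor$ quadruples, and discard the rest. With $e_i$ the unit vectors of
$\mathbb{R}^m$, give a quadruple with outer letters $(i_1,j_1),\dots,(i_4,j_4)$ the score
$$
\tfrac14\,\langle e_{i_1}-e_{i_2},\,e_{i_3}-e_{i_4}\rangle\,
\langle e_{j_1}-e_{j_2},\,e_{j_3}-e_{j_4}\rangle\in[-1,1].
$$

\begin{definition}
Let $\widetilde S_\eta$ be the sum of all the scores and, with $\max\emptyset=-1$,
$$
\widetilde\kappa=1+\max\big\{0\leq\eta\leq B_n\,:\;\widetilde S_\eta>3\sqrt{s\log n}\big\}.\fin
$$
\end{definition}

This estimator uses neither $B$ nor $\varepsilon$.

\begin{theorem}\label{upG}
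Fix $\varepsilon>0$. For $B$ large, $n\geq B^7m^{6B/7}$ and every chain in ${\cal G}(B,\varepsilon)$, we have
$P(\widetilde\kappa\neq\kappa)\leq n^{-3}$. Moreover, $\widetilde\kappa\to\kappa$ almost surely for every
chain of finite order with positive transitions.\fin
\end{theorem}

\prf We have $B\leq B_n$ and $t_{\rm mix}\leq(2\log n)^4$. For each $\eta$, the blocks can therefore be
replaced by independent ones at a cost of $s\,2^{-\lfloor(d_n-B_n-2)/t_{\rm mix}\rfloor}\leq n^{-4}$ in
total variation.

Given the contexts of the independent blocks, the scores are independent. The matrix
$\frac12(e_{i_1}-e_{i_2})(e_{j_1}-e_{j_2})^{\sf T}$ has mean $\varDelta_\alpha$, so a score has mean
$\Vert\varDelta_\alpha\Vert_2^2\leq1$. The conditional mean of $\widetilde S_\eta$ is thus
$\sum_\alpha\lfloor r_\alpha/4\rfloor\Vert\varDelta_\alpha\Vert_2^2$, which changes by at most $1$ when one
context is changed. Let $\sigma_\eta$ be its expectation. Hoeffding's inequality for the at most $s/4$
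scores, and the bounded differences inequality for the conditional mean, give
$$
P\big(\vert\widetilde S_\eta-\sigma_\eta\vert>2x\big)\leq4e^{-2x^2/s}.
$$
Take $x=\frac32\sqrt{s\log n}$. For the original sample, with probability at least $1-n^{-3}$, we then have
$\vert\widetilde S_\eta-\sigma_\eta\vert\leq3\sqrt{s\log n}$ for all $\eta\leq B_n$. Since $\sigma_\eta=0$ for
$\eta\geq\kappa$, it suffices to show that $\sigma_{\kappa-1}>6\sqrt{s\log n}$ when $\kappa\geq1$.

A binomial variable $r$ with $s\geq12$ trials and mean $y$ satisfies
$\Ex\lfloor r/4\rfloor\geq c\,y\min(1,y^3)$. Indeed, the left side is at least $(y-3)/4$, which suffices for
$y\geq6$, and at least $P(r=4)\geq cy^4$ for $y<6$. The contexts with
$\varPi(\alpha)<\varepsilon/(4m^B)$ contribute at most $\varepsilon/2$ to $\delta(\kappa-1)$. Over the
remaining ones, $\sum\varPi(\alpha)\Vert\varDelta_\alpha\Vert_2^2\geq\varepsilon^2/(4m^2)$. Hence
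$$
\sigma_{\kappa-1}\geq c\,\min\big(s,\ s^4m^{-3B}\big).
$$
This is enough, because $s/\log n$ and $s^7/(m^{6B}\log n)$ both tend to infinity with $B$, uniformly in
$n\geq B^7m^{6B/7}$.

Finally, a fixed chain belongs to ${\cal G}(B,\varepsilon)$ for some $\varepsilon>0$ and all large $B$, since
its derived chain on $E^B$ mixes in time $B+O(1)$. The Borel--Cantelli lemma gives the last
assertion.\done

\section{Lower Bounds}
Theorems \ref{upF} and \ref{upG} give the upper bounds of Theorem \ref{main}. We now prove its lower
bounds. In this section $K=B-1$. Under hypothesis $h\in\{0,1\}$ we shall draw at random a chain of order
$K+h$, and show that the sample does not reveal $h$.

Let $\theta=1/8$. Define $\phi:E\to\mathbb{R}$ by $\phi(0)=1$, $\phi(1)=-1$ and $\phi=0$ elsewhere. For
$u\in\{0,\pm1,\pm2\}$ put $\rho_u(x)=1+\theta u\,\phi(x)$ and
\begin{equation}\label{g}
\begin{split}
g_u(x,y)&=1+\theta u\big(\phi(x)+\phi(y)\big)+\theta^2\phi(x)\phi(y)\\
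&=\rho_u(x)\rho_u(y)+\theta^2(1-u^2)\phi(x)\phi(y).
\end{split}
\end{equation}
Thus $g_u$ is a density with respect to the uniform law on $E^2$, with both marginals equal to $\rho_u$. It
is affine in $u$, takes values in $[\frac12,2]$, and is a product exactly when $u=\pm1$.

Let $\nu_0$ be uniform on $\{-1,1\}$, and let $\nu_1$ give the masses $\frac18,\frac34,\frac18$ to
$-2,0,2$. These two laws have the same first three moments, and their fourth moments are $1$ and $4$.
This is the finite difference construction of \cite[Section 1.3.3]{CDKS}.

\subsection{Case I: Flat Chains}
We let $g_u$ govern two consecutive increments $X_t-X_{t-K}$, with $u$ selected by the $K-2$ letters
just before them. Because $g_u$ acts on increments, the words of length $K$ remain uniform.

Let $\Gamma$ be the set of words of length $K-2$ that begin with $01$, and take any
$u:\Gamma\to\{0,\pm1,\pm2\}$. The prefix and the suffix of length $K-2$ of a word $\alpha\in E^{K-1}$
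cannot both belong to $\Gamma$. Put $b(\alpha)=u(\gamma)$ if one of them is $\gamma\in\Gamma$, and
$b(\alpha)=0$ otherwise. For $w=w_0^{K+1}$ and $\gamma=w_2^{K-1}$, define
$$
m^{K+2}\,\varPi(w)=
\begin{cases}
g_{u(\gamma)}(w_K-w_0,\;w_{K+1}-w_1), & \gamma\in\Gamma,\\[2pt]
\rho_{b(w_1^{K-1})}(w_K-w_0)\;\rho_{b(w_2^{K})}(w_{K+1}-w_1), & \gamma\notin\Gamma.
\end{cases}
$$
In both cases, averaging over $w_{K+1}$ gives $\rho_{b(w_1^{K-1})}(w_K-w_0)$, and averaging over $w_0$ gives
the same function of $w_1^{K+1}$. So $\varPi$ defines a stationary chain of order at most $B$. It
satisfies (\ref{flat}) with $A=2$, and its words of length $K$ are uniform.

Under hypothesis $h$, draw the $u(\gamma)$ independently from $\nu_h$.

If $h=0$, then by (\ref{g}) the product formula holds for every $w$. The order is at most $K$, and the
transition probabilities are at most $9/(8m)$. A fraction $2/m^2$ of the contexts $\alpha\in E^{K-1}$ have
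$\vert b(\alpha)\vert=1$, and for them $\Vert\varDelta_\alpha\Vert_1=2\theta/m$. Hence
$\delta(K-1)=4\theta/m^3$.

If $h=1$, a fraction $1/m^2$ of the contexts $\alpha\in E^K$ have their middle part $\gamma$ in $\Gamma$. For
them $\Vert\varDelta_\alpha\Vert_1=4\theta^2\vert1-u(\gamma)^2\vert/m^2$. Hence $\delta(K)\geq4\theta^2/m^4$.

So the chain always belongs to ${\cal F}(B,\varepsilon,A)$ and has order exactly $K+h$.

The probability of a sample $x_1^n$, $n>K$, is obtained from
$$
m^{-n}\prod_{t=1}^{n-K}\rho_{b(x_{t+1}^{t+K-1})}(x_{t+K}-x_t)
$$
by replacing the factors $t$ and $t+1$ with a single factor $g_{u(\gamma)}$ whenever $t<n-K$ and
$\gamma=x_{t+2}^{t+K-1}\in\Gamma$. These pairs are disjoint. Thus the probability is a polynomial in the
$u(\gamma)$, whose degree in $u(\gamma)$ is at most the number of occurrences of $\gamma$.

Let $P_h$ be the law of the sample, averaged over $u$. Since three moments match, $P_0$ and $P_1$ agree on
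every sample in which no word of length $K-2$ occurs four times. Their total variation distance is
therefore at most the $P_0$-probability that some such word does.

Fix $u$ with values $\pm1$, and let $n=\lfloor\frac12m^{3(K-2)/4}\rfloor$. The probability that two
occurrences of one word start within distance $2\tau$ is at most $2n\tau\,(9/(8m))^{K-2}$, since each
letter of the later occurrence is prescribed by the past. This is $o(1)$, because $9/8<2^{1/4}$. By
(\ref{psi}), the probability of four occurrences more than $2\tau$ apart is at most
$$
\binom n4\,m^{K-2}\cdot8\,m^{-4(K-2)}\leq\frac1{16}.
$$
An estimator with error at most $1/4$ would force the distance between $P_0$ and $P_1$ to be at least
$1/2$. This proves the lower bound in (\ref{mainF}).\done

\subsection{Case II: Rapidly Mixing Chains}
We now conceal the informative fourfold repetitions among many uninformative ones, by planting frequent
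words. To keep the dependency level constant, a positive fraction of all times must be informative, so
the planting has to protect many overlapping windows at once. We first do this for long words, called
slots, and then assemble the slots into a chain.

\step{Step 1: the slots.} Put
$$
J=\lfloor K/128\rfloor,\qquad R=2J,\qquad L=\lceil8\log K\rceil .
$$
A \textit{slot} is a word $w\in E^{K+R}$ which carries the marker $0\,1^L\,0$ starting at position
$\lfloor K/2\rfloor$. Its other letters are called free. Densities and $L^1$ norms on the set of slots refer
to the uniform law.

The \textit{core} of $w$ is $w_{R+1}^K$, and its \textit{windows} are $\gamma_j(w)=w_{2j+1}^{K+2j-2}$ for
$1\leq j\leq J$. Every window contains the core, which contains the marker. There are
$Z=m^{K-R-L-2}$ cores. Given the core, each window has $W=m^{R-2}$ possible values. Set
$$
M=ZW=m^{K-L-4},\qquad s=\frac{M^{6/7}}{K},\qquad\lambda=\frac Ms,\qquad a=\frac sZ,\qquad q=\frac aK .
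$$
Since $9R\leq9K/64$ and $9/64<1/7$, for large $K$ we have
\begin{equation}\label{small}
a\,m^{8R}\leq m^{9R-K/7+O(L)}\leq1 .
\end{equation}

Given parameters $u(j,\gamma)\in\{0,\pm1,\pm2\}$, define
$$
f(w)=\prod_{j=1}^Jg_{u(j,\gamma_j(w))}\big(w_{K+2j-1}-w_{2j-1},\;w_{K+2j}-w_{2j}\big).
$$
This is a probability density. The free letters among the first $K$ are uniform, and the $j$-th factor is
the conditional density of the $j$-th subsequent pair.

The marginal density of $w_{2j-1}^{K+2j}$ is the $j$-th factor alone. To see this, first average out the
later pairs, starting from the end. Then average out $w_1w_2$, $w_3w_4,\dots$ in turn; each of these pairs
appears in just one remaining factor, whose average is $1$. In particular, each window is uniform
under $f$.

Under hypothesis $h$ the parameters are drawn independently for different cores, as follows.
\begin{itemize}
\item With probability $1-q$ the core is \textit{light}. Its $JW$ parameters $u(j,\gamma)$ are independent
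with law $\nu_h$.
\item With probability $q$ the core is \textit{heavy}. Its parameters are independent with law $\nu_0$, and
one of its $JW$ pairs $(j,\gamma)$, chosen uniformly and independently, is \textit{planted}.
\end{itemize}
Finally let
$$
F(w)=f(w)\prod_{j=1}^J\Big(1+\lambda\,1\big\{(j,\gamma_j(w))\text{ is planted}\big\}\Big).
$$
Each heavy core adds the mass $\lambda/M=1/s$ to $f$.

\begin{lemma}\label{poisson}
Consider a Poisson process of slots whose intensity has density $sF$, and average its law over the
parameters. The total variation distance between the laws obtained for $h=0$ and $h=1$ tends to
$0$.\fin
\end{lemma}

\prf Different cores are independent under either law, so we fix one. As a reference, take the Poisson
process with uniform intensity of total mass $a$ on the slots having this core. For a configuration of
points, let ${\cal L}_h$ be the mean of $\prod_wf(w)$ when the parameters are independent with law
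$\nu_h$. Let $N(j,\gamma)$ be the number of points whose $j$-th window is $\gamma$. The density under
hypothesis $h$ is
$$
(1-q)\,{\cal L}_h+\frac{q}{e\,JW}\,{\cal L}_0\sum_{j,\gamma}(1+\lambda)^{N(j,\gamma)} .
$$
We have ${\cal L}_0={\cal L}_1$ unless some $N(j,\gamma)\geq4$, and in that case the last sum is at least
$\lambda^4$. The $\chi^2$-divergence of the law for $h=1$ from the law for $h=0$ is therefore at most
\begin{equation}\label{chi}
\frac{e\,JW}{q\lambda^4}\sum_{r\geq4}\frac{a^r}{r!}\,\chi_r .
\end{equation}
Here $\chi_r$ is the mean of $({\cal L}_1/{\cal L}_0-1)^2$ under the density ${\cal L}_0$, given that there
are $r$ points.

For $r\geq5$ we use $\chi_r\leq\max{\cal L}_1/{\cal L}_0\leq4^{Jr}\leq m^{Rr}$. By (\ref{small}), these terms
contribute at most $(am^R)^5\leq a^4W^{-3}$ to the sum.

For $r=4$, let $I$ be the set of $j$ at which all four points have the same window. Because the windows
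overlap, $I$ is an interval. The ratio ${\cal L}_1/{\cal L}_0$ has one factor for each $j\in I$, namely the
ratio of the $\nu_1$-mean to the $\nu_0$-mean of a product of four values of $g_u$. The two means differ by
at most $3(2\theta)^4$, and the second is at least $(1-\theta)^8>1/3$. So each factor is less than $\sqrt2$,
and $({\cal L}_1/{\cal L}_0-1)^2\leq2^{\vert I\vert}\,1\{I\neq\emptyset\}$.

Given the parameters, the four points are independent. The window $\gamma_j$ is uniform on $W$ values, and
each following pair of letters has conditional probability at most $2/m^2\leq1/2$. Hence
$I=\{j,\dots,j+d\}$ has probability at most $(W^{-1}2^{-d})^3$, and
$$
\chi_4\leq J\sum_{d\geq0}2^{d+1}\,W^{-3}8^{-d}\leq3JW^{-3}.
$$
The sum in (\ref{chi}) is thus at most $2Ja^4W^{-3}$. The divergences of the $Z$ cores add up to at most
$$
Z\cdot\frac{e\,JW}{q\lambda^4}\cdot\frac{2Ja^4}{W^3}=2e\,J^2K\,\frac{s^7}{M^6}\leq\frac6{K^4}.
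$$
Since $1+\chi^2$ is multiplicative over independent components, the lemma follows.\done

\step{Step 2: removing false markers.} Call a slot $w$ \textit{clean} if the word $1\,w\,1$ does not contain
$0^L$, and contains $1^L$ only at the marker. Under $f$, each value of a free letter has conditional
probability at most $3/4$ given the preceding letters, because $\rho_u\leq3/2$ and
$g_u(x,y)/\rho_u(x)\leq3/2$. A forbidden run prescribes at least $L-1$ free letters. So the unclean slots
have $f$-probability at most $2(K+R+2)(3/4)^{L-1}=O(1/K)$.

Call the parameters \textit{regular} if there are at most $s/\sqrt K$ heavy cores. The expected number is
$qZ=s/K$, so this has probability at least $1-K^{-1/2}$. In Steps 3 to 5 we fix regular parameters. Let
$\mu$ be the probability density proportional to $F\,1_{\rm clean}$. Then
\begin{equation}\label{close}
\Vert F\,1_{\rm clean}-f\Vert_1=O(K^{-1/2}),\qquad\Vert\mu-f\Vert_1=O(K^{-1/2}).
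\end{equation}
The heavy cores form a fraction at most $a=o(1)$ of all cores.

\step{Step 3: assembling the chain.} Concatenate independent cycles
$$
0^{G}\,1\,w\,1,\qquad w\sim\mu,\qquad P(G\geq L+i)=(1-1/K)^i,\quad i\geq0,
$$
with $G$ and $w$ independent, and take the stationary version of the resulting process. The mean cycle
length $\Lambda$ is at most $3K$. The \textit{phase} of a time is its position in the cycle, where all
positions from the $L$-th to the last of the $G$ zeros count as a single \textit{idle} phase, and later
positions are counted from the first $1$.

The word $0^L$ ends exactly at the idle times, and $1^L$ occurs exactly at the markers. Any
$K/2+R+2L+4\leq K-1$ consecutive letters contain one of these two words. Hence any $K-1$ consecutive
letters determine the phase of the last of them.

The function $\mu(w)$ is a product of nonnegative factors, each involving at most $K+h+1$ consecutive
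letters. This is clear for the planting factors, for the constraints of the marker and of cleanness, and
for the factors $g_u$ when $h=1$. When $h=0$, every $g_u$ splits by (\ref{g}) into two factors, each
involving $K+1$ consecutive letters. It follows that $\mu(w_{i+1}\mid w_1^i)$ depends only on $i$ and on
the last $K+h$ letters of $w_1^i$. Outside the slots, the law of the next letter depends only on the
phase. So the process is Markov of order at most $K+h$, though some of its transitions are zero.

\step{Step 4: the dependency level.} For a nonnegative measure $Q$ on $E^{\eta+2}$ put, with $0/0=0$,
$$
\varPsi(Q)=\sum_{i,\alpha,j}\Big\vert Q(i\,\alpha\,j)
-\frac{Q(i\,\alpha\,\cdot)\,Q(\cdot\,\alpha\,j)}{Q(\cdot\,\alpha\,\cdot)}\Big\vert ,
$$
so that $\delta(\eta)=\varPsi(\varPi)$. This functional is homogeneous, and additive over disjoint sets of
contexts. It is also $4$-Lipschitz in $\ell^1$, because the derivative of the subtracted table with respect
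to any one entry of $Q$ has $\ell^1$ norm at most $3$.

Take $\eta=K+h-1$. Let $\mu_j$ and $f_j$ be the laws of $w_{2j-1}^{K+2j-1+h}$ under $\mu$ and $f$. Each
position of the slot is a phase of probability $1/\Lambda$, and by Step 3 different phases have disjoint
sets of contexts. Using (\ref{close}),
$$
\delta(K+h-1)\geq\frac1\Lambda\sum_{j=1}^J\varPsi(\mu_j)\geq\frac1{3K}\sum_{j=1}^J\big(\varPsi(f_j)-o(1)\big).
$$
The marginals $f_j$ were found in Step 1. As in Case I, $\varPsi(f_j)=2\theta/m$ if $h=0$. If $h=1$, the
light cores give $\varPsi(f_j)\geq(1-o(1))\,4\theta^2/m^2$. In both cases, for large $K$,
\begin{equation}\label{sep}
\delta(K+h-1)\geq\frac{\theta^2}{129\,m^2}>\varepsilon .
\end{equation}

\step{Step 5: mixing and positivity.} At the contexts of length $K+h$ which have probability zero, let the
next letter be $0$. This completes a transition function $p_0$. The context $0^{K+h}$ has positive
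probability. So from any initial state, the process reaches a context of positive probability within $B$
steps, and then the idle phase within $2B$ more. From there it emits only zeros until time $5B$ with
probability at least $(1-1/K)^{5B}\geq e^{-6}$. Thus the derived chain is at $0^B$ at time $5B$ with
probability at least $e^{-6}$, whatever its initial state.

Replace $p_0$ by $p_\zeta=(1-\zeta)p_0+\zeta/m$. For small $\zeta>0$ the same bound holds with $e^{-7}$, and
Doeblin's argument gives $t_{\rm mix}\leq C_0B$. The stationary law of $p_0$ is unique, so that of
$p_\zeta$ converges to it as $\zeta\to0$. Choose $\zeta$ so small that $\delta(K+h-1)>\varepsilon$ still
holds, which (\ref{sep}) allows, and that the law of a sample of length $\lfloor s\rfloor$ changes by at
most $1/K$ in total variation. The new chain has positive transitions, has order exactly $K+h$, and
belongs to ${\cal G}(B,\varepsilon)$.

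\step{Step 6: the reduction.} Suppose that some estimator has error at most $1/4$ on all these chains for a
sample size $n\leq s$. Given the Poisson process of Lemma \ref{poisson}, discard its unclean points and
list the others in random order. For regular parameters, their number is Poisson with mean at least $s/2$,
by (\ref{close}), and so exceeds $s/4$ with probability $1-o(1)$. Given their number, they are independent
with density $\mu$.

A sample of length $n$ meets at most $n/K+2\leq s/4$ cycles. The cycle boundaries are independent of the
slots, and their law does not involve $h$ or the parameters. We can therefore generate the boundaries,
fill in the slots, and apply the estimator. This recovers $h$ with error at most $1/4+o(1)$ under each
hypothesis, contradicting Lemma \ref{poisson}. Hence
$$
n^*\big({\cal G}(B,\varepsilon)\big)>s=\frac{m^{6(K-L-4)/7}}K\geq B^{-C}m^{6B/7},
$$
and Theorem \ref{main} is proved.\done

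\section{Comparison with AIC, BIC, EDC and GDL}
The AIC, BIC and EDC estimators, in the form used in \cite{BGR}, minimize
$-2\log\hat L(\eta)+c_n(m-1)m^\eta$. Here $\hat L(\eta)$ is the maximized likelihood, and $c_n\geq2$ for
large $n$. Since $0\leq-2\log\hat L(\eta)\leq2n\log m$, they can prefer $B$ to $0$ only if $n\geq m^B-1$.
This obstruction is well known; see \cite[Proposition 4]{SV}.

The GDL estimator has no such penalty, but it meets the same barrier. Let $N(\alpha)$ be the number of
occurrences of $\alpha$ in the sample, and let $\chi^2_\alpha$ be Pearson's statistic for the table
$N(i\,\alpha\,j)$. We follow the normalization of \cite[Definition 2.2]{Bai}, in which the divergence is
multiplied by the size of the table; the displayed formula in \cite{BGR} has the factor $n$ there. The
estimator $\widehat\kappa_{GDL}$ rounds a $\chi^2$ tail probability to $0$ or $1$ at each $\eta$. Whatever
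range of orders it searches, it can therefore return $B$ only if
\begin{equation}\label{gdl}
\sum_{\alpha\in E^{B-1}}\frac{N(\alpha)}n\,\chi^2_\alpha\;\geq\;2\,x_m\log\log n ,
\end{equation}
where $x_m$ is the median of the $\chi^2$ law with $(m-1)^2$ degrees of freedom.

\begin{theorem}
Uniformly over ${\cal F}(B,\varepsilon,A)$ and $B\leq n\leq m^B$, we have
$P(\widehat\kappa_{GDL}=B)\to0$ as $B\to\infty$.\fin
\end{theorem}

\prf We have $\chi^2_\alpha\leq(m-1)N(\alpha)$, and $\chi_\alpha^2=0$ if $N(\alpha)\leq1$. The left side of
(\ref{gdl}) is thus at most $\frac{2m}n\sum_\alpha N(\alpha)(N(\alpha)-1)$. This last sum counts the ordered
pairs of positions which carry the same word of length $B-1$. By Lemma \ref{mix}, a pair at distance at most
$2\tau$ does so with probability at most $\bar p^{\,B-1}$, and any other pair with probability at most
$2Am^{1-B}$. So the left side of (\ref{gdl}) has mean at most $C(\tau\bar p^{\,B}+nm^{-B})=O(1)$. The right
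side tends to infinity, and Markov's inequality applies.\done

By Case I the flat class contains chains of order $B$, and by Lemma \ref{mix} it is contained in
${\cal G}(B,\varepsilon)$ for large $B$. Under the hypotheses of Theorem \ref{main}, the sample size that each
of the four estimators needs thus exceeds the viable one by a factor exponential in $B$, in both classes.

\section{Conclusion}
Counting parameters suggests that a sample must be about as large as the number of contexts before it
reveals the order, and AIC, BIC, EDC and GDL do need that many observations.

When the dependency at the last lag is bounded below, much less is enough. For flat chains the order
becomes identifiable as soon as some contexts occur four times, which happens at $n\asymp m^{3B/4}$. For
chains that are only known to mix rapidly, frequent words can conceal these repetitions, and the exponent
rises to $6/7$. Neither exponent can be improved.

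These results are asymptotic in $B$, and we make no claim about the small orders used in the simulations of
\cite{BGR}. We have not determined the exact power of $B$ in (\ref{mainG}), nor the dependence on
$\varepsilon$.

\end{document}
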